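# Individual Fairness in Advertising Auctions with Heterogeneous Slots

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ad auction is value stable if users who receive multiplicatively similar bids obtain additively similar allocations. For one slot, and for several slots with separable click-through rates, value stability is known to cost only a constant factor in social welfare. We determine its cost, up to $\log\log$ factors, when each advertiser wants one of $d$ slots and may value the slots arbitrarily. We require stability of each placement probability and of each advertiser's share, which is her expected value divided by her value for her best slot.

First, we give an auction that is truthful in expectation even when all slot values are private and that obtains a $(1/2-\varepsilon)$ fraction of the optimal welfare. When all values change by factors of at most $\lambda$, its placement probabilities and shares change by $O_\varepsilon(\log 2d)\cdot\ln\lambda$, regardless of the number of advertisers.

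Second, we show that the dependence on $d$ is necessary, even without truthfulness. Fix a constraint $f_\ell(\lambda)=1-\lambda^{-2\ell}$ and suppose that there are at least $d$ advertisers. Then the best approximation ratio is $(\log d)^{-1+o(1)}$. If only placement probabilities must be stable, it is still at most $(\log d)^{-1/2+o(1)}$.

## 1 Introduction

Ad platforms influence who learns about a job, a loan or an apartment. Delivery can be skewed even when advertisers target inclusively [1], and the auction is one possible cause. A highest-bid-wins rule can give entirely different ads to two users whose bids differ by a fraction of a percent.

Building on individual fairness [2, 3, 4], Chawla and Jagadeesan [5] ruled out this behavior with a condition called *value stability*. If every advertiser's values for two users agree within a factor $\lambda$, then her allocations for them may differ by at most $f(\lambda)$. For a single slot, their Inverse Proportional Allocation (IPA) satisfies $f_\ell(\lambda)=1-\lambda^{-2\ell}$ and keeps a constant fraction of the optimal welfare for any number of advertisers. Chawla, Rezvan and Sauerberg [6] extended this to several slots with *separable* click-through rates, where each rate is an advertiser factor times a slot factor.

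Separability forces all advertisers to rank the slots in the same way. It fails when a page mixes video, banner and text positions, or when an ad's relevance depends on the surrounding content. The auction then becomes a matching market, with a value $v_{ij}$ for every advertiser $i$ and slot $j$.

**We ask what individual fairness costs in this market.** There are two new difficulties. A change in one bid can displace an advertiser, who displaces another, so that small changes accumulate along chains. In addition, an advertiser's private information is now a vector, and monotonicity in a single bid no longer guarantees truthfulness.

### 1.1 Our contributions

**Two stability conditions.** The single-slot definition has two natural extensions. *Placement stability* constrains the probability that ad $i$ appears in slot $j$. *Share stability* constrains advertiser $i$'s expected value as a fraction of her value for her best slot. In a pay-per-click market, this is her normalized click probability. We say that an auction is value stable if it satisfies both.

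**A truthful value-stable auction.** We introduce *Congestion-Discounted Allocation* (CDA). It chooses a tentative flow on every advertiser–slot pair and deducts congestion charges at both endpoints, giving priority to pairs of higher value.

**Theorem 1 (Informal).** *For $d$ slots and any number of unit-demand advertisers, CDA is truthful in expectation and obtains a $(1/2-\varepsilon)$-approximation. It is value stable for $f(\lambda)=\min(1,L\ln\lambda)$ with $L=O(\varepsilon^{-4}\log(d/\varepsilon))$. A scaled version is value stable for $f_\ell$ and has approximation ratio $\Omega(\min\{1,\ell/\log 2d\})$.*

The analysis rests on a maximum principle. A disturbance in congestion prices shrinks by a factor $1-\Omega_\varepsilon(1/\log 2d)$ whenever it passes through an advertiser. This holds for arbitrary ratios between the values.

**Constant guarantees are impossible.** The dependence on the number of slots cannot be removed.

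**Theorem 2 (Informal).** *Fix $\ell$ and suppose there are at least $d$ advertisers. Every algorithm that is share stable for $f_\ell$ has approximation ratio $O((\log\log d)^2/\log d)$. Every algorithm that is placement stable for $f_\ell$ has ratio $O((\log\log d)^{3/2}/\sqrt{\log d})$.*

Thus CDA is optimal among all value-stable algorithms, truthful or not, up to a factor $O((\log\log d)^2)$. For placement stability alone, our bounds show that the cost is polylogarithmic but do not determine the exponent.

### 1.2 Other related work

The closest work is [6], which proves an entrywise stability guarantee and an "ordered" one that covers click probabilities. It assumes separability and one private number per advertiser. We know of no earlier value-stable auction for general unit-demand values with a polylogarithmic guarantee.

Kumabe and Yoshida [7] and Liu et al. [8] use regularized linear programs to obtain Lipschitz matching algorithms. They measure inputs and outputs in $\ell_1$, so their bounds lose polynomial factors when all weights change together. The exponential mechanism can be made truthful [9], but its privacy guarantee concerns a change in one bidder's report. Epasto et al. [10] prove a logarithmic lower bound for single-item selection under total variation distance. That bound does not apply to our conditions, which IPA satisfies for a single item at constant cost.

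We use several known ideas. Truthfulness comes from maximizing over a fixed range of distributions [11], through a concave program as in [12]. Our charges use the greedy formula for the Lovász extension [13]. Smoothing by noise and integration by parts is common in online learning [14]. Symmetrization over geometrically growing groups of bidders appears in [5]. The matching of neighborhoods in Section 6 is inspired by the distributed lower bounds of Kuhn, Moscibroda and Wattenhofer [15], although our algorithms see the whole input.

### 1.3 Outline for the rest of the paper

Section 2 gives the model. Section 3 defines CDA and proves its incentive and welfare guarantees, and Section 4 proves its stability. Sections 5 and 6 contain the impossibility results for shares and for placements.

## 2 Ad Auctions and Value Stability

There are $k$ advertisers and $d$ slots. We call them *vertices*, and we call each pair $e=(i,j)$ an *edge*. A user is described by a matrix $v\in\mathbb R_{\ge0}^{k\times d}$.

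An allocation algorithm returns a nonnegative matrix $x(v)$ with row and column sums at most $1$. Every such matrix is the matrix of marginals of a random matching. The *share* of advertiser $i$ is
$$a_i(v)=\frac{\sum_j v_{ij}x_{ij}(v)}{\max_j v_{ij}},$$
with $a_i(v)=0$ if her row is zero.

In the pay-per-click model, $v_{ij}=b_ic_{ij}$ for a private bid $b_i$ and public click-through rates $c_{ij}$. Then $a_i$ is the click probability of ad $i$ divided by $\max_j c_{ij}$. As in [6], we compare users through these effective values.

**Value stability.** Let $\lambda(v,v')$ be the least $\lambda\ge1$ such that $v_e/\lambda\le v'_e\le\lambda v_e$ for all $e$. If no such $\lambda$ exists, we impose no constraint on the pair.

**Definition 3.** Let $f:[1,\infty)\to[0,1]$ be nondecreasing. An algorithm is

- **placement stable** for $f$ if $|x_e(v)-x_e(v')|\le f(\lambda(v,v'))$ for all $e,v,v'$;
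- **share stable** for $f$ if $|a_i(v)-a_i(v')|\le f(\lambda(v,v'))$ for all $i,v,v'$;
- **value stable** for $f$ if it is both.

For one slot and positive values, all three coincide with the definition in [5].

**Social welfare and incentives.** An algorithm is an *$\alpha$-approximation* if $v\cdot x(v)\ge\alpha\,\mathrm{OPT}(v)$ for all $v$, where $\mathrm{OPT}(v)$ is the maximum weight of a matching. An auction is *truthful in expectation* if reporting her true row maximizes each advertiser's expected value minus payment, whatever the others report.

## 3 The Congestion-Discounted Allocation algorithm and our results

Fix $\varepsilon\in(0,1/10]$ and set
$$\beta=\frac8\varepsilon\ln\frac d\varepsilon,\qquad y_0=e^{-\varepsilon\beta}=\Big(\frac\varepsilon d\Big)^8,\qquad B=\frac{e^{4\varepsilon}}2 .$$
With $D=d/\varepsilon\ge10$, we have $16d\beta^2/\varepsilon\le1024D^3\ln^2D\le D^8$. Therefore
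$$d\beta y_0\le\frac{\varepsilon}{16\beta}.\tag{1}$$
Define a concave reward $H$ and a convex cost $G$ on $[0,\infty)$ by $H(0)=G(0)=0$ and
$$H'(y)=1-\varepsilon y-\frac{\ln(y+y_0)}\beta,\qquad G'(t)=\frac{\ln(1+\varepsilon t)}\varepsilon .$$
Note that $H'\le1+\varepsilon$ and $0\le G'(t)\le t$.

A *flow* is any $y\in\mathbb R_{\ge0}^{k\times d}$. For a vertex $z$ and $w>0$, let
$$t_z(w)=\sum_{e\ni z,\ v_e\ge w}y_e$$
be the flow at $z$ on edges of value at least $w$. Define
$$J(y;v)=\sum_e v_eH(y_e)-\sum_z\int_0^\infty G(t_z(w))\,dw,\qquad \Phi(v)=\max_{y\ge0}J(y;v).$$
The function $J$ depends only on the coordinates $y_e$ with $v_e>0$, and it is strongly concave in those coordinates. Let $y(v)$ be the unique maximizer that vanishes on all other edges.

To turn a flow into an allocation, take an ordering $\pi$ of the edges. Let $t^\pi_{z,e}$ be the total flow on the edges at $z$ that precede $e$, and put
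$$x^{y,\pi}_e=H(y_e)-\sum_{z\in e}\Big[G(t^\pi_{z,e}+y_e)-G(t^\pi_{z,e})\Big].$$
Write $\hat x(v)=x^{y(v),\pi}$, where $\pi$ sorts the edges by decreasing value and breaks ties in a fixed way.

**Algorithm 1 (CDA).** Let $\varphi$ be the symmetric triangular density on $[0,\varepsilon]$.

1. Draw independent samples $\xi_i$ and $\xi_{ij}$ from $\varphi$, one for each advertiser and one for each edge.
2. Set $\rho_{ij}=e^{-\xi_i-\xi_{ij}}$ and $u_e=\rho_ev_e$.
3. Compute $\hat x(u)$, and draw a matching with marginals $\rho_e\hat x_e(u)/B$.

The resulting allocation is $x_e(v)=\mathbb E[\rho_e\hat x_e(u)]/B$. Step 3 requires one concave maximization in $kd$ variables. Our guarantees refer to its exact solution.

### 3.1 Incentive compatibility

Let $\mathcal R$ be the set of all nonnegative matrices of the form $x^{y,\pi}$. This set does not depend on the values.

**Lemma 4.** *Every matrix in $\mathcal R$ has row and column sums at most $B$. For every $v$, the matrix $\hat x(v)$ lies in $\mathcal R$, and*
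$$v\cdot\hat x(v)=\max_{x\in\mathcal R}v\cdot x=\Phi(v).$$

*Proof.* Let $t$ be the total flow at a vertex $z$. The charges at $z$ telescope to $G(t)$, and all charges are nonnegative. Hence
$$\sum_{e\ni z}x_e^{y,\pi}\le\max_{t\ge0}\big[(1+\varepsilon)t-G(t)\big]=\int_0^{1+\varepsilon}\frac{e^{\varepsilon p}-1}\varepsilon\,dp\le\frac{(1+\varepsilon)^2e^{\varepsilon(1+\varepsilon)}}2\le B .$$

Next consider the edges at $z$ of value at least $w$. By convexity of $G$, deleting all other flow can only lower their charges at $z$. These charges therefore total at least $G(t_z(w))$, with equality if these edges come first. Integrating over $w$ gives $v\cdot x^{y,\pi}\le J(y;v)$, with equality when $\pi$ sorts by decreasing value.

It remains to show that $\hat x(v)\ge0$. If $\hat x_e(v)<0$, then $y_e>0$ and so $v_e>0$. Setting $y_e=0$ raises coordinate $e$ to zero and, by convexity, lowers no other coordinate. This strictly increases $J$, a contradiction. ∎

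In particular, Step 3 is feasible. Let $u^{-i}$ be $u$ with row $i$ set to zero, and charge advertiser $i$ the VCG payment
$$p_i=\frac1B\Big[\Phi(u^{-i})-u^{-i}\cdot\hat x(u)\Big]\ge0 .$$

**Theorem 5.** *With these payments, CDA is truthful in expectation and gives every truthful advertiser nonnegative expected utility.*

*Proof.* Fix the noise and the other reports. Let $u^*$ be the perturbed matrix formed from advertiser $i$'s true row. If her report produces $u$, her expected utility is $[u^*\cdot\hat x(u)-\Phi(u^{-i})]/B$. The second term does not depend on her report. By Lemma 4, the first is largest when $u=u^*$, where it equals $\Phi(u^*)\ge\Phi(u^{-i})$. ∎

### 3.2 Choosing the functions $H$ and $G$

IPA maximizes $\sum_i v_i^\ell(x_i-x_i^2/2)$ over the simplex. The quadratic term in $H$ plays the same role here: it limits how strongly a large flow reacts to a change in price.

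The logarithmic term makes the reaction of a small flow roughly proportional to its size. The offset $y_0$ keeps $H'$ bounded, which is why $k$ does not enter the guarantees. Finally, $1/G''(t)=1+\varepsilon t$ increases with $t$. This will give every edge an amount of damping proportional to its flow.

### 3.3 The value stability of CDA

**Theorem 6.** *For all $k$ and $d$, CDA is value stable for $f(\lambda)=\min(1,L\ln\lambda)$, where $L=7200\,\varepsilon^{-4}\ln(d/\varepsilon)$.*

The proof is in Section 4. We have not optimized the constants.

### 3.4 The social welfare of CDA

**Theorem 7.** *CDA is a $(1/2-4\varepsilon)$-approximation.*

*Proof.* Put flow $1/2$ on each edge of an optimal matching for $u$. Since $H(1/2)\ge1/2-\varepsilon/8$ and $G(1/2)\le1/8$,
$$\Phi(u)\ge\Big(\frac14-\frac\varepsilon8\Big)\mathrm{OPT}(u)\ge\frac{e^{-\varepsilon}}4\cdot e^{-2\varepsilon}\,\mathrm{OPT}(v).$$
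The welfare of CDA is $\mathbb E[\Phi(u)]/B\ge\tfrac12e^{-7\varepsilon}\,\mathrm{OPT}(v)$. ∎

As with the capped IPA of [5], scaling the allocation meets any prescribed constraint $f_\ell$.

**Corollary 8.** *For every $\ell>0$, there is an auction that is truthful in expectation, is value stable for $f_\ell$, and has approximation ratio at least $(1/2-4\varepsilon)(1-e^{-2\ell/L})$. For $\varepsilon=1/10$ this is $\Omega(\min\{1,\ell/\log2d\})$.*

*Proof.* Run CDA with probability $q=1-e^{-2\ell/L}$, and allocate nothing otherwise. The function $s\mapsto1-e^{-2\ell s}$ is concave and increasing, vanishes at $0$, and equals $q$ at $1/L$. It is therefore at least $q\min(1,Ls)$. Take $s=\ln\lambda$. ∎

## 4 An analysis of Congestion-Discounted Allocation

We treat both stability conditions together. A *test set* $S$ is either a single edge or the set of all edges at one advertiser. Let $V_S(v)=\max_{e\in S}v_e$. The quantity
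$$\frac1{V_S(v)}\sum_{e\in S}v_ex_e(v)\tag{2}$$
is a placement probability in the first case and a share in the second. If $V_S(v)=0$, that probability or share vanishes at $v$ and at every $v'$ comparable to $v$. So we assume $V_S(v)>0$.

The matrix $\hat x$ can jump when two values cross, so we first study flows. For a *toll* $\tau\ge0$, let $y(v,\tau)$ maximize
$$J(y;v)-\tau\sum_{e\in S}v_ey_e$$
over flows supported on edges of positive value. Define
$$Y_S(v,\tau)=\frac1{V_S(v)}\sum_{e\in S}v_e\,y_e(v,\tau).$$

The first lemma shows that this quantity is stable. The second expresses the allocation in terms of it. Write $\xi_S$ for the noise variable of the edge or advertiser that defines $S$.

**Lemma 9.** *For every $\tau\ge0$, we have $0\le Y_S(v,\tau)\le2$ and*
$$|Y_S(v,\tau)-Y_S(v',\tau)|\le\frac{51\beta}{\varepsilon^2}\ln\lambda(v,v').$$

**Lemma 10.** *With the expectation taken over all noise variables except $\xi_S$,*
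$$\sum_{e\in S}v_ex_e(v)=\frac1B\,\mathbb E\int_0^\varepsilon\varphi'(\xi_S)\,V_S(u)\int_0^2Y_S(u,\tau)\,d\tau\,d\xi_S .$$

*Proof of Theorem 6.* Let $\lambda=\lambda(v,v')$. Use the same noise for both matrices, so that $\lambda(u,u')=\lambda$. Divide the identity of Lemma 10 by $V_S(v)$.

The factor $V_S(u)/V_S(v)$ lies in $(0,1]$ and its logarithm changes by at most $2\ln\lambda$. So the factor itself changes by at most $2\ln\lambda$. By Lemma 9, the inner integral lies in $[0,4]$ and changes by at most $102\beta\varepsilon^{-2}\ln\lambda$. Since $\int|\varphi'|=4/\varepsilon$ and $B\ge1/2$, the quantity (2) changes by at most
$$\frac8\varepsilon\Big(\frac{102\beta}{\varepsilon^2}+8\Big)\ln\lambda\le\frac{900\beta}{\varepsilon^3}\ln\lambda=L\ln\lambda .\qquad∎$$

*Proof of Lemma 10.* Let $u^{-S}$ be $u$ with its entries in $S$ set to zero, and put $D_S(u)=\Phi(u)-\Phi(u^{-S})$.

The optimal value of the tolled program is convex in $\tau$, with derivative $-V_S(u)Y_S(u,\tau)$ almost everywhere. At $\tau=0$ it equals $\Phi(u)$. At $\tau=2$ no edge of $S$ carries flow, because $H'<2$, so it equals $\Phi(u^{-S})$. Therefore
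$$D_S(u)=V_S(u)\int_0^2Y_S(u,\tau)\,d\tau .$$

Now vary $\xi_S$ alone. This multiplies the entries in $S$ by a common factor and leaves $u^{-S}$ fixed. By Lemma 4, $\Phi$ is a Lipschitz maximum of linear functions, and $\hat x(u)$ attains the maximum. So for almost every $\xi_S$,
$$\frac{\partial D_S(u)}{\partial\xi_S}=-\sum_{e\in S}u_e\hat x_e(u)=-\sum_{e\in S}v_e\rho_e\hat x_e(u).$$
Multiply by $\varphi(\xi_S)/B$ and integrate by parts, using $\varphi(0)=\varphi(\varepsilon)=0$. Averaging over the remaining noise gives the claim. ∎

For Lemma 9, we need a maximum principle at a single vertex.

**Lemma 11.** *Let $0=v_0<v_1<\dots<v_n$ and $y_1,\dots,y_n>0$. Put $\kappa_r=1+\varepsilon(y_r+\dots+y_n)$. For $g\in\mathbb R^n$, define*
$$(Ag)_r=\sum_{q\le r}\frac{v_q-v_{q-1}}{v_r}\cdot\frac{g_q+\dots+g_n}{\kappa_q},$$
*and let $\mu=\|Ag\|_\infty$. Then:*

*(a) $\mu\le\|g\|_1$.*

*(b) If $(Ag)_r=\mu$, then $g_r\ge\varepsilon y_r\mu$.*

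*(c) $\big|\sum_rv_rg_r\big|\le\kappa_1v_n\mu$.*

*Proof.* Write $\eta=Ag$ and $\sigma_q=(g_q+\dots+g_n)/\kappa_q$. Set $\eta_0=0$, $\kappa_{n+1}=1$ and $\sigma_{n+1}=0$. Each $\eta_r$ is a convex combination of the $\sigma_q$, and $\kappa_q\ge1$. This proves (a).

For $q\le n$,
$$\sigma_q=\frac{v_q\eta_q-v_{q-1}\eta_{q-1}}{v_q-v_{q-1}} .$$
If $\eta_r=\mu$, it follows that $\sigma_r\ge\mu\ge\sigma_{r+1}$. Hence
$$g_r=\kappa_r\sigma_r-\kappa_{r+1}\sigma_{r+1}\ge(\kappa_r-\kappa_{r+1})\mu=\varepsilon y_r\mu,$$
which is (b). Summing by parts twice,
$$\sum_rv_rg_r=\sum_q\kappa_q(v_q\eta_q-v_{q-1}\eta_{q-1})=\kappa_nv_n\eta_n+\sum_{q<n}(\kappa_q-\kappa_{q+1})v_q\eta_q,$$
which gives (c). ∎

*Proof of Lemma 9.* Let $\tau_e=\tau$ for $e\in S$ and $\tau_e=0$ otherwise. Call an edge *active* if $y_e>0$.

**Step 1: Prices.** Every active edge $e=(i,j)$ satisfies the first-order condition
$$H'(y_e)-\tau_e=P_{i,e}+P_{j,e},\qquad P_{z,e}=\frac1{v_e}\int_0^{v_e}G'(t_z(w))\,dw\ge0.\tag{3}$$
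In particular, $P_{i,e}+P_{j,e}\le1+\varepsilon$.

If $e$ is an active edge of least value at $z$, then $P_{z,e}=G'(t)$, where $t$ is the total flow at $z$. Since $G'(2)\ge2-2\varepsilon>1+\varepsilon$, every vertex has total flow below $2$. This proves $Y_S\le2$.

**Step 2: Linearization.** Join $v$ to $v'$ by the path $v_e(s)=v_ee^{sh_e}$, where $0\le s\le\ln\lambda$ and $|h_e|\le1$. On a fixed support, the objective is strongly concave in $y$ and its gradient is locally Lipschitz in $v$. The maximizer is therefore locally Lipschitz in $v$.

By continuity, we may assume that the positive entries of $v$ are distinct. Ties then occur at only finitely many $s$. It suffices to bound the derivative of $Y_S$ at an interior point $s$ where there are no ties and $y$ is differentiable. Dots denote derivatives in $s$. Inactive edges have $y_e=\dot y_e=0$ there, so we may omit them.

List the active edges at a vertex $z$ by increasing value as $1,\dots,n$, and put $t_r=y_r+\dots+y_n$. Then
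$$P_{z,r}=\sum_{q\le r}\frac{v_q-v_{q-1}}{v_r}G'(t_q)=G'(t_r)+\sum_{q<r}\frac{v_q}{v_r}\big(G'(t_q)-G'(t_{q+1})\big).$$
Let $A_z$ be the operator of Lemma 11 for these edges, and let $\eta_z=A_z\dot y$.

Since $G''(t_q)=1/\kappa_q$, the first expression shows that the change in flows contributes $\eta_{z,r}$ to $\dot P_{z,r}$. In the second expression, all terms are nonnegative and each ratio $v_q/v_r$ has logarithmic derivative in $[-2,2]$. So the change in values contributes at most $2P_{z,r}$ in absolute value. Differentiating (3) gives
$$\dot y_e=-c_e\,(\eta_{i,e}+\eta_{j,e}+b_e),\qquad|b_e|\le3,\tag{4}$$
where
$$0<c_e=\frac1{|H''(y_e)|}\le\min\Big\{\frac1\varepsilon,\ \beta(y_e+y_0)\Big\}.$$

**Step 3: The maximum principle.** Let $M$ be the maximum of $\|\eta_z\|_\infty$ over all vertices, and $M_{\rm ad}$ the maximum over advertisers. We claim that
$$M\le25\beta/\varepsilon.\tag{5}$$
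The system (4) is unchanged when $\dot y$, $\eta$ and $b$ are all negated. We may therefore take each extreme coordinate considered below to be nonnegative.

First consider a slot $j$ and an edge $e=(i,j)$ with $\eta_{j,e}=\|\eta_j\|_\infty$. Lemma 11(b) gives $\dot y_e\ge0$, so (4) gives $\eta_{j,e}\le-\eta_{i,e}-b_e$. Thus
$$M\le M_{\rm ad}+3 .$$

Next consider an advertiser $i$. On her active edges, define
$$g_e=-\min(c_e,\beta y_e)\,(\eta_{i,e}+\eta_{j,e}+b_e).$$
She has at most $d$ edges, and $|\dot y_e-g_e|\le\beta y_0(2M+3)$ on each. By Lemma 11(a) and (1),
$$\|\eta_i-A_ig\|_\infty\le\zeta:=\frac{\varepsilon(2M+3)}{16\beta}.$$
Let $\mu=\|A_ig\|_\infty\le M+\zeta$, and choose $e$ with $(A_ig)_e=\mu$. Then $\eta_{i,e}\ge\mu-\zeta$, and Lemma 11(b) gives
$$\varepsilon y_e\mu\le g_e\le\beta y_e\,(M+3+\zeta-\mu).$$
Cancelling $y_e>0$, we get $\mu\le\frac\beta{\beta+\varepsilon}(M+3+\zeta)$. Since $\|\eta_i\|_\infty\le\mu+\zeta$, the two cases together give
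$$M\le\frac\beta{\beta+\varepsilon}M+6+2\zeta .$$
Therefore
$$M\le\frac{2\beta}\varepsilon(6+2\zeta)=\frac{12\beta}\varepsilon+\frac{2M+3}4,$$
and (5) follows.

**Step 4: Conclusion.** If $S=\{e\}$, then $Y_S=y_e$, and (4) gives $|\dot Y_S|\le(2M+3)/\varepsilon$.

If $S$ consists of the edges at an advertiser, Lemma 11(c) bounds the contribution of $\dot y$ to $|\dot Y_S|$ by $\kappa_1M\le2M$. The changing weights $v_e/V_S$ contribute at most $2\sum_{e\in S}y_e\le4$.

In both cases, (5) gives $|\dot Y_S|\le51\beta/\varepsilon^2$. Integrating along the path completes the proof. ∎

## 5 Near-optimality of Congestion-Discounted Allocation

We now show that share stability alone forces almost the whole loss in Corollary 8.

In this section and the next, we pad smaller markets with zero rows and columns. We also assume that the algorithm is *anonymous*, meaning that it commutes with permutations of the advertisers and of the slots. This loses no generality, because averaging over all such permutations preserves the approximation ratio and each kind of stability.

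**Theorem 12.** *Let $m\ge2$ be even, let $R\ge m$ be an integer, and suppose $k,d\ge2R^m$. If an $\alpha$-approximation is share stable for $f$, then for every $\lambda>1$,*
$$\alpha\le f(\lambda)+\lambda^{-m}+\frac{3m}R .$$

We build one tree and round its heights in two ways. Under the first rounding, a marked advertiser is symmetric to a group that carries almost all the welfare. Under the second, she is symmetric to a large group competing for few slots.

*Proof.* **The tree.** Define rooted trees $T_s$ whose leaves are advertisers and slots. The root of $T_s$ has height $s$.

- $T_0$ has two leaves, one advertiser and one slot.
- The root of $T_1$ has $T_0$ as its first child, and $2R-2$ advertisers as its other children.
- For $s\ge2$, the root of $T_s$ has $T_{s-1}$ as its first child, and $R^2-R$ copies of $T_{s-2}$ as its other children.

By induction, $T_s$ has $2R^s$ leaves. Our market consists of the leaves of $T_m$. Following first children down to $T_0$ leads to the marked advertiser $i_0$.

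Let $h(i,j)$ be the height of the lowest common ancestor of advertiser $i$ and slot $j$. Let $h_{\rm even}$ and $h_{\rm odd}$ be $h$ rounded up to an even and to an odd integer. Put
$$v_{ij}=\lambda^{-h_{\rm even}(i,j)},\qquad v'_{ij}=\lambda^{-h_{\rm odd}(i,j)}.$$
The two roundings always differ by one, so $\lambda(v,v')=\lambda$.

**Its symmetries.** For $s\ge2$, a copy of $T_s$ contains $C=R^2-R+1$ *principal* copies of $T_{s-2}$. These are its $R^2-R$ later children and the first child of its first child.

A leaf of a principal copy meets every leaf of $T_s$ outside that copy at height $s-1$ or $s$. Both heights become $s$ under the rounding with the parity of $s$. Exchanging two principal copies therefore preserves $v$ when $s$ is even, and preserves $v'$ when $s$ is odd.

Let $O_0$ and $O_1$ be the sets of all advertisers in $T_0$ and $T_1$. For $s\ge2$, let $O_s$ be the union of the sets $O_{s-2}$ in the principal copies. The advertisers in a copy of $T_1$ have identical rows in $v'$.

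It follows that all members of $O_m$ are equivalent under symmetries of $v$. Likewise, in the first child $T_{m-1}$, all members of $O_{m-1}$ are equivalent under symmetries of $v'$ that preserve that subtree. Both sets contain $i_0$. With $\gamma=m/(2R)\le1/2$, the inequality $C\ge R^2(1-1/R)$ gives
$$|O_m|=C^{m/2}\ge(1-\gamma)R^m,\qquad|O_{m-1}|=(2R-1)C^{m/2-1}\ge(1-\gamma)\,2R^{m-1}.$$

**The share under $v'$.** The subtree $T_{m-1}$ contains at most $2\gamma R^{m-1}$ slots. By symmetry, $i_0$ receives one of them with probability at most $\gamma/(1-\gamma)\le2\gamma$. Her best value is $\lambda^{-1}$, and every slot outside this subtree is worth at most $\lambda^{-m-1}$ to her. Hence $a_{i_0}(v')\le2\gamma+\lambda^{-m}$, and stability gives
$$a_{i_0}(v)\le f(\lambda)+2\gamma+\lambda^{-m}.$$

**The welfare under $v$.** Each member of $O_m$ has her own slot of value $1$, so $\mathrm{OPT}(v)\ge|O_m|$. The algorithm gives each of them expected value $a_{i_0}(v)$. The number of other advertisers in the tree is at most
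$$2R^m-2|O_m|\le2\gamma R^m\le4\gamma|O_m|,$$
and each contributes at most $1$. Therefore $\alpha\le a_{i_0}(v)+4\gamma$, which proves the theorem. ∎

**Corollary 13.** *Let $k\ge d$ and $d\to\infty$. An algorithm that is share stable for $f_\ell$ has approximation ratio*
$$O\big((1+\ell)(\log\log d)^2/\log d\big).$$
*For fixed $\alpha>0$, an $\alpha$-approximation that is share stable for $\min(1,L\ln\lambda)$ must have $L=\Omega(\log d/\log\log d)$.*

*Proof.* Take $R=\lceil\ln^2d\rceil$ and the largest even $m$ with $2R^m\le d$. Then $m=\Theta(\log d/\log\log d)$. For the first claim, take $\lambda=m^{1/m}$ and use $f_\ell(\lambda)\le2\ell\ln\lambda$. For the second, take $\lambda=(3/\alpha)^{1/m}$, which forces $L\ln\lambda\ge\alpha/3$ for large $d$. ∎

For fixed $\varepsilon$, the constant $L$ of Theorem 6 is therefore optimal up to a factor $O(\log\log d)$.

## 6 Placement stability

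Placement stability is easy to satisfy when an algorithm can spread its probability over many edges. We show that it nevertheless excludes every constant approximation.

**Theorem 14.** *Let $R\ge8$ and $3\le m\le R$ be integers, and suppose $k,d\ge R^{8m^2}$. If an $\alpha$-approximation is placement stable for $f$, then for every $\lambda>1$,*
$$\alpha\le e^2\Big(f(\lambda)+\lambda^{-m}+\frac{3m}R\Big).$$

We hide a sparse set of useful edges among many decoys, all of which touch a small set of vertices. We then show that a small change in the values makes a decoy look like a useful edge.

**The random market.** Each side has $N=R^{8m^2}$ vertices. On each side, $N/R$ vertices have *type* $s$ for each $s\in\{0,\dots,m-1\}$. The remaining vertices have type $m$. We may assume $3m<R$, since the bound is otherwise trivial. Put $\Delta_r=R^{2r+4}$.

Independently assign a *level* $\Gamma(e)$ to every edge. For each $r\in\{0,\dots,m-1\}$, the edge has level $r$ with probability $\Delta_r/N$ if one of its endpoints has type at most $r$, and with probability $0$ otherwise. With the remaining probability it has level $m$. Edges of level below $m$ are called *links*.

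Independently of $\Gamma$, let $K$ contain each edge independently with probability $1/N$. Define
$$v_e=\begin{cases}1&\text{if }e\in K,\\ \lambda^{-\Gamma(e)}&\text{otherwise.}\end{cases}$$
Let $v^e$ be $v$ with entry $e$ overwritten by $1$, and put $q(e)=\mathbb E[x_e(v^e)]$. By anonymity, $q(e)$ depends only on the types of its advertiser and its slot.

Fix an advertiser $i$ of type $m$, a slot $j$ of type $0$, and a slot $j^*$ of type $m$.

**Lemma 15.** *From $\Gamma$ one can construct a level assignment $\Gamma'$ with the same distribution and a side-preserving permutation $\sigma$ of the vertices, such that the following holds with probability at least $1-2/R$:*
$$\sigma(i)=i,\qquad\sigma(j)=j^*,\qquad|\Gamma'(\sigma e)-\Gamma(e)|\le1\ \text{ for every edge }e .$$

*Proof of Theorem 14.* Conditional on $\Gamma$, the set $\sigma K$ has the distribution of $K$. So the matrix $v'$ built from $(\Gamma',\sigma K)$ has the distribution of $v$. On the event in Lemma 15, the matrix $v^{(i,j)}$ relabeled by $\sigma$ is within a factor $\lambda$ of $(v')^{(i,j^*)}$. Anonymity and stability give
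$$q(i,j^*)\le q(i,j)+f(\lambda)+2/R .$$

Conditional on $\Gamma(i,j)=0$, the matrix $v$ has the unconditional distribution of $v^{(i,j)}$. Summing over the slots of type $0$ and using the capacity of advertiser $i$, we obtain
$$1\ge\frac NR\cdot\frac{\Delta_0}N\,q(i,j)=R^3\,q(i,j).$$

We now bound the expected welfare by splitting the edges into three classes.

- Edges with an endpoint of type below $m$ contribute at most $2mN/R$.
- The remaining edges outside $K$ have value $\lambda^{-m}$ and contribute at most $N\lambda^{-m}$.
- The remaining edges in $K$ contribute at most $N\,q(i,j^*)$ in expectation. Indeed, there are at most $N^2$ candidates $e$, each lies in $K$ with probability $1/N$, and conditioning on $e\in K$ gives the distribution of $v^e$.

Since $m\ge3$, the total is at most $N(f(\lambda)+\lambda^{-m}+3m/R)$.

The edges of $K$ that meet no other edge of $K$ form a matching. Hence
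$$\mathbb E[\mathrm{OPT}(v)]\ge N(1-1/N)^{2N-2}\ge N/e^2,$$
and the theorem follows. ∎

*Proof of Lemma 15.* We explore outward from $j$ and $j^*$, grouping vertices into *couples* that $\sigma$ will exchange. The two vertices of a couple lie on the same side. The *rank* of a couple is the smaller of its two types if they differ, and is $m$ if they agree.

**The exploration.** Start with the set of found vertices $F=\{i,j,j^*\}$ and the couple $\{j,j^*\}$. Process each couple of rank below $m$ once, in order of creation.

To process a couple $\{z,z'\}$ of rank $s$, reveal the levels of all edges from $z$ or $z'$ to vertices outside $F$ of type greater than $s$. None of these levels was revealed earlier, and none is below $s$. Abort unless the following conditions hold.

1. For each $r\le m-1$, each of $z,z'$ has at most $2\Delta_r$ newly revealed links of level at most $r$.
2. For each $r$ with $s<r\le m-1$, each of $z,z'$ has at least $2\Delta_{r-1}$ newly revealed links of level $r$.
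3. No vertex has newly revealed links to both $z$ and $z'$.

Add the other endpoints of these links to $F$. Sort the new links of $z$ by increasing level, and do the same for $z'$. Couple the endpoints that occupy the same position in the two lists.

By conditions 1 and 2, for each $r\le m-2$, either list has at least as many links of level at most $r+1$ as the other has of level at most $r$. Consequently, links in the same position have levels differing by at most one, and every leftover link has level $m-1$.

Each new couple has rank greater than $s$. There are thus at most $m$ generations after the initial couple, and throughout the process
$$|F|\le1+2\sum_{t=0}^m(2\Delta_{m-1})^t\le R^{m(2m+3)}\le R^{3m^2}.$$

**The new levels.** If the exploration aborts, let $\Gamma'=\Gamma$ and let $\sigma$ be the identity. Otherwise, let $\sigma$ exchange the two vertices of every couple and fix all other vertices. Obtain $\Gamma'$ by exchanging the levels of $zw$ and $z'w$ for every couple $\{z,z'\}$ and every opposite vertex $w\notin F$ whose type is at most the couple's rank.

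The exchanged levels were never revealed, and different exchanges involve different edges. The two levels in an exchange have the same distribution. This is because either $z$ and $z'$ have the same type, or the type of $w$ is at most both of theirs. Conditional on the exploration, we have only permuted independent variables with matching distributions. Hence $\Gamma'$ has the distribution of $\Gamma$.

**Comparing levels.** Call the outcome *good* if the exploration does not abort and no unrevealed edge inside $F$ is a link. In a good outcome, the only links inside $F$ are those through which vertices were found. We check the required inequality in three cases.

*Case 1: Both endpoints lie in $F$.* Here $\Gamma'=\Gamma$. The permutation $\sigma$ maps each link to its counterpart in the other list, unless it is a leftover link. A leftover link has level $m-1$ and maps to an edge of level $m$. Since $\sigma$ is an involution, this covers every edge that is a link or maps to one. All other edges map from level $m$ to level $m$.

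*Case 2: The edge is $zw$, where $w\notin F$ and $z$ belongs to a couple $\{z,z'\}$.* If the type of $w$ is at most the couple's rank, then $\Gamma'(z'w)=\Gamma(zw)$ by construction. Otherwise, both $zw$ and $z'w$ were revealed. Both have level $m$, since $w$ was not found.

*Case 3: Any other edge.* Its endpoints are fixed by $\sigma$ and its level is unchanged.

**The probability of a good outcome.** Condition on the history before a couple is processed.

A count in condition 1 is a sum $X$ of independent indicators with mean at most $\frac{64}{63}\Delta_r$. Since $\mathbb E[2^X]\le e^{\mathbb E X}$, it exceeds $2\Delta_r$ with probability at most $e^{-\Delta_r/3}$.

For condition 2, at least $N/(2R)$ opposite vertices of type $r$ lie outside $F$. The count therefore has mean at least $\Delta_r/(2R)\ge4\Delta_{r-1}$. By the Chernoff bound, it falls below $2\Delta_{r-1}$ with probability at most $e^{-\Delta_{r-1}/2}$.

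Every edge is a link with probability at most $p=2\Delta_{m-1}/N\le R^{m^2}/N$. So condition 3 fails with probability at most $Np^2$. At the end, some unrevealed edge inside $F$ is a link with conditional probability at most $|F|^2p$.

At most $R^{3m^2}$ couples are processed. The total probability of a bad outcome is thus at most
$$R^{3m^2}\big(4m\,e^{-R^4/3}+Np^2\big)+R^{6m^2}p\ \le\ \frac1R+R^{-3m^2}+R^{-m^2}\ \le\ \frac2R,$$
where we used $m\le R$ and $R\ge8$. ∎

**Corollary 16.** *Let $k\ge d$ and $d\to\infty$. An algorithm that is placement stable for $f_\ell$ has approximation ratio*
$$O\big((1+\ell)(\log\log d)^{3/2}/\sqrt{\log d}\big).$$
*For any fixed $f$ with $\lim_{\lambda\downarrow1}f(\lambda)=0$, the best ratio of a placement-stable algorithm tends to zero.*

*Proof.* Take $R=\lceil\ln d\rceil$, the largest $m$ with $R^{8m^2}\le d$, and $\lambda=m^{1/m}$. Then $m=\Theta(\sqrt{\log d/\log\log d})$, and both claims follow from Theorem 14. ∎

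## 7 Future work

Two quantitative gaps remain. For value stability, our bounds on the approximation ratio differ by a factor $O((\log\log d)^2)$. For placement stability alone, the cost lies between $(\log d)^{1/2-o(1)}$ and $O(\log d)$.

We also do not know whether a truthful auction can obtain a $1-\varepsilon$ fraction of the optimal welfare with a stability constant $O_\varepsilon(\log d)$. Finally, Lemma 11 relies on each vertex having a single capacity constraint. Extending it to matroid constraints, or to gross substitutes valuations, would show how far beyond matching markets a logarithmic cost of fairness is possible.
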